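\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\vs}{\varsigma}

\begin{document}

\title{\Large The Price of Profiling: A Phase Transition for\\ Minimalist Thompson Sampling in Lipschitz Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimalist Thompson sampling (MINTS) keeps a prior on the optimum and removes all other unknowns by profile likelihood. We determine its worst-case regret in Lipschitz bandits on $[0,1]^d$ up to logarithmic factors. For $d\ge3$ and every working variance $\sigma^2\in[1,T]$, the regret is
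$T\max\{(\sigma^2/T)^{1/(d+2)},\,\sigma^{-2/(d-2)}\}$.
It is therefore almost linear for every fixed $\sigma$, although the structural constraint is correct. The best tuning gives $T^{1-1/(2d)}$, which is polynomially worse than the minimax rate. For $d\le2$, a polylogarithmic working variance attains the minimax rate. The failure comes from a rigidity property of random Euclidean matching: fitted noise uses up the Lipschitz constraint and turns it into a strong penalty on slopes.
\end{abstract}
\noindent{\bf Keywords:} Thompson sampling, profile likelihood, Lipschitz bandits, random matching, regret analysis.

\section{Introduction}

Structural knowledge should make sequential decisions easier, but it is often hard to express as a prior. Wang \cite{Wang25} proposed a way around this difficulty. One models only the location of the optimum, and weights each candidate by the best likelihood among the admissible functions that peak there. Sampling from the resulting distribution gives the MINTS algorithm. Constraints then enter through an optimization problem, and no distribution over functions is needed.

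The appeal of this proposal is greatest when the nuisance parameter is infinite-dimensional. Its leading example of that kind is the Lipschitz bandit on a cube \cite[Section 4.1]{Wang25}, for which the regret was left open. The underlying question is whether profiling removes the statistical cost of the nuisance, or only the need to model it.

We answer this question for Lipschitz bandits. In dimensions one and two, the cost is logarithmic. From dimension three on, it is polynomial under the best tuning, and under the usual tuning it destroys every polynomial rate of convergence.

\paragraph{Main contributions}
\begin{itemize}
\item (Sharp rates) For $d\ge3$ we prove upper and lower bounds on the regret that match up to logarithmic factors at every working variance in $[1,T]$. Together with the upper bound for $d\le2$, they show that MINTS can be tuned to the minimax exponent if and only if $d\le2$.
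\item (A trap) For $d\ge3$ and fixed $\sigma$, we construct instances on which all but polylogarithmically many decisions are suboptimal by $1/\mathrm{polylog}(T)$. This happens with high probability, under a uniform prior and with bounded noise.
\item (Mechanism) We show that a Lipschitz function with mean slope $p$ loses a fraction of order $\|p\|^2$ of its ability to fit noise. We then carry this estimate through the adaptive design generated by MINTS.
\end{itemize}

\paragraph{Related work}
Wang \cite{Wang25} proved near-optimal regret for finitely many unconstrained arms. The sequel \cite{Wang26} treats finitely many arms with arbitrary mean constraints. It shows that the almost-sure asymptotic regret never exceeds the unstructured Lai--Robbins benchmark, and finds the sharp constant under unimodality. Our results show that a correct constraint can be very harmful in the worst case over a finite horizon.

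The minimax regret of Lipschitz bandits is $T^{(d+1)/(d+2)}$ up to logarithms, and zooming algorithms adapt to easier instances \cite{Kle04,KSU08,BMS11}. Grant and Leslie \cite{GL20} bound the Bayesian regret of Thompson sampling on smooth classes. Ordinary Thompson sampling can fail in high-dimensional linear and combinatorial problems \cite{HB20,ZC21}. The failure studied here occurs in dimension three.

Birg\'e and Massart \cite{BM93} showed that least squares can be suboptimal when the metric entropy grows faster than $\varepsilon^{-2}$. Their general bound gives the rate $n^{-1/(2d)}$ for Lipschitz classes, which is the exponent we find for optimally tuned MINTS. Their setting has independent observations. In a bandit, a biased fit also suppresses the observations that would correct it.

Our proofs borrow from three sources. The noise fitted by Lipschitz functions is dual to a random matching cost, whose order and boundary versions are classical \cite{Dud69,AKT84,DY95,BB13}. Our bound on the cost of a slope uses a law-preserving shift and a second difference, in the spirit of the argument of \cite{DEHP24} for random surfaces. The upper bound combines a De Giorgi-type choice of truncation level with the comparison to the optimal arm used in \cite{AG17,Wang25}.

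\paragraph{Outline}
Section \ref{sec-prelim} describes the problem and the algorithm. Section \ref{sec-main} states the main theorem. Section \ref{sec-refined} presents the results behind it, and Section \ref{sec-discussion} discusses what remains open. All proofs are in the appendices.

\paragraph{Notation}
We write $L=\log T$, $a_+=\max\{a,0\}$, $\|\cdot\|$ for the Euclidean norm and $|E|$ for volume. The oscillation of $h$ on $E$ is $\osc_E h=\sup_E h-\inf_E h$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $d$, as do the constants $c,C>0$. Throughout, $T$ exceeds a threshold that depends only on $d$. Dyadic cubes are the cubes of the standard partitions of $[0,1]^d$ with sides $1,1/2,1/4,\dots$

\section{Preliminaries}\label{sec-prelim}

\subsection{Lipschitz bandits}

Let $\X=[0,1]^d$ and let $\Theta$ be the set of $1$-Lipschitz functions on $\X$. An \emph{instance} assigns to each $x\in\X$ a $1$-sub-Gaussian reward distribution with mean $f(x)$, where $f\in\Theta$. This is the reward assumption of \cite{Wang25}. In round $t$ the agent picks $x_t$ and observes a draw $y_t=f(x_t)+\xi_t$ from the distribution at $x_t$. With $f^*=\max f$ and $\Delta(x)=f^*-f(x)$, the regret is
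\[
\mathcal R(T)=\sum_{t=1}^T\Delta(x_t).
\]

\subsection{Minimalist Thompson sampling}

Let $\Theta_x$ be the set of $h\in\Theta$ that attain their maximum at $x$. Define
\[
\ell_t(h)=\frac12\sum_{i=1}^t\big(y_i-h(x_i)\big)^2,
\qquad
V_t(x)=\min_{h\in\Theta_x}\ell_t(h)-\min_{h\in\Theta}\ell_t(h).
\]
The minima exist by truncation and compactness. We write $h_x$ for a minimizer over $\Theta_x$ when $t$ is clear.

MINTS uses a Gaussian working likelihood with variance $\sigma^2$, which need not be the true noise variance. With the uniform prior, it draws
\[
x_{t+1}\sim Q_t,\qquad Q_t(\mathrm dx)\propto e^{-V_t(x)/\sigma^2}\,\mathrm dx .
\]
This is the algorithm of \cite[Section 4.1]{Wang25} with Lipschitz constant one. Let $\mathfrak R_d(T,\sigma)$ be the supremum of $\E\mathcal R(T)$ over all instances.

\section{The worst-case regret of MINTS}\label{sec-main}

Our main result identifies $\mathfrak R_d(T,\sigma)$. See Appendix \ref{app-main} for the proof.

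\begin{theorem}[Sharp regret]\label{thm-main}
Suppose that $d\ge3$ and $1\le\sigma^2\le T$, or that $d\le2$ and $L^{14}\le\sigma^2\le T$. Define
\[
r_d(T,\sigma)=
\begin{cases}
(\sigma^2/T)^{1/(d+2)}, & d\le2,\\[2pt]
\max\big\{(\sigma^2/T)^{1/(d+2)},\ \sigma^{-2/(d-2)}\big\}, & d\ge3.
\end{cases}
\]
There is a constant $A$, depending only on $d$, such that
\[
L^{-A}\,T\,r_d(T,\sigma)\le\mathfrak R_d(T,\sigma)\le L^{A}\,T\,r_d(T,\sigma).
\]
\end{theorem}

The first term is the cost of exploring as if the noise variance were $\sigma^2$. The second is the cost of profiling, and it does not decrease with $T$. For $d\ge3$ the two terms agree at $\sigma^2=T^{(d-2)/(2d)}$. This gives the following consequence.

\begin{corollary}[Phase transition]
The following hold up to powers of $L$.
\begin{enumerate}
\item If $d\le2$ and $\sigma^2=L^{14}$, then $\mathfrak R_d(T,\sigma)$ has the minimax order $T^{(d+1)/(d+2)}$.
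\item If $d\ge3$ and $\sigma\ge1$ is bounded by a fixed power of $L$, then $\mathfrak R_d(T,\sigma)$ has order $T$.
\item If $d\ge3$, then $\inf_{1\le\sigma^2\le T}\mathfrak R_d(T,\sigma)$ has order $T^{1-1/(2d)}$.
\end{enumerate}
\end{corollary}

\begin{remark}[Using the constraint can be worse than ignoring it]
Restrict the decisions to a grid of spacing $T^{-1/(d+2)}$, as in \cite{Kle04}, and run MINTS with $\sigma=2$ and no constraint on the means. The finite-armed bound of \cite{Wang25} then gives regret $O(T^{(d+1)/(d+2)}\sqrt L)$. For $d\ge3$, exact profiling over the correct class does not match this exponent for any $\sigma^2\in[1,T]$.
\end{remark}

\section{Refined results and the source of the failure}\label{sec-refined}

\subsection{An instance-dependent upper bound}

For dyadic $s$, let $\mathsf N_f(s)$ be the number of dyadic cubes of side $s$ that contain a point with $s/2\le\Delta(x)\le\sqrt d\,s$. The next theorem is proved in Appendix \ref{app-upper}.

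\begin{theorem}[Upper bound]\label{thm-upper}
Let $\varepsilon\in[1/T,1]$ and $\sigma^2\ge L^{6d+2}\varepsilon^{-(d-2)_+}$. On every instance,
\[
\E\mathcal R(T)\lesssim T\varepsilon+\sigma^2L\sum_{s\in[\varepsilon,1]\text{ dyadic}}\frac{\mathsf N_f(s)}{s}.
\]
\end{theorem}

Thus MINTS behaves like a zooming algorithm down to the resolution $\varepsilon$. For $d\ge3$, the hypothesis forces $\varepsilon\ge\sigma^{-2/(d-2)}$. We show next that this restriction is real.

\subsection{A trap}

\begin{example}[A peak inside a noisy cube]\label{ex-trap}
Let $w\le1/4$ be dyadic, $\Pi=[0,w]^d$ and $\gamma=w/1000$. Let $a$ be the center of $\Pi$, and write $x^{(1)}$ for the first coordinate of $x$. Define
\[
f_0(x)=\gamma\min\{1,(4x^{(1)}-1)_+\},\qquad
f(x)=\max\{f_0(x),\ 2\gamma-\|x-a\|/2\}.
\]
The noise equals $\pm\vs$ with equal probabilities when $x\in\Pi$, and is zero elsewhere. The function $f$ is $\frac12$-Lipschitz. It has a peak of height $2\gamma$, supported on the ball $B\subset\Pi$ of radius $4\gamma$ around $a$. It equals $\gamma$ on the decoy region $D=\{x^{(1)}\ge1/2\}$. Every decision outside $\Pi$ has gap at least $\gamma$.
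\end{example}

\begin{theorem}[Trap]\label{thm-trap}
Let $d\ge3$. There is a constant $A_0$, depending only on $d$, with the following property. Suppose that $\sigma\ge1$ and that $w$ is dyadic with
\[
(\sigma^2/T)^{1/(d+2)}\le w\le\sigma^{-2/(d-2)}L^{-A_0}.
\]
Then, for some $\vs\in(0,1]$, MINTS makes at most $\sigma^2L^2/w^2$ decisions in $\Pi$ on Example \ref{ex-trap}, with probability at least $1-1/T$. On that event, $\mathcal R(T)\ge wT/2000$.
\end{theorem}

The proof is in Appendix \ref{app-trap}. Here is the idea. With $n$ observations in $\Pi$, a Lipschitz function can lower the loss by about $\vs wn^{1-1/d}$ by oscillating between neighboring points. Following the peak lowers the loss by only about $nw^2$. MINTS abandons a region that looks too low by $w$ once $nw^2\approx\sigma^2$. At that sample size, and for $\vs\approx1$, the first gain exceeds the second precisely when $w\ll\sigma^{-2/(d-2)}$. If the two gains compete, the fit stays flat on $\Pi$ and lies below the decoy.

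\subsection{Rigidity}

It remains to explain why the two gains compete. A function could conceivably follow a gentle slope and still oscillate freely. The next lemma rules this out. It is proved in Appendix \ref{app-rigid}.

Let $(U_i,\zeta_i)$ be independent and uniform on $\X\times\{\pm1\}$. Set
\[
G_m(h)=\sum_{i=1}^m\zeta_ih(U_i),\qquad
W_m=\max\{G_m(g):g\in\Theta,\ g=0\text{ on }\partial\X\},\qquad
p(h)=\int_\X\nabla h .
\]

\begin{lemma}[Rigidity]\label{lem-rigid}
Let $d\ge3$ and $\alpha=\frac{d-2}{2d(d+1)}$. There are $\kappa,C>0$, depending only on $d$, such that for all $m\ge1$ and $z>0$, with probability at least $1-e^{-z}$,
\[
\sup_{h\in\Theta,\ h(0)=0}\Big\{G_m(h)+\kappa m^{1-1/d}\|p(h)\|^2\Big\}
\le W_m+Cm^{1-1/d-\alpha}+C\sqrt{mz}.
\]
\end{lemma}

The lemma says that functions vanishing on the boundary already collect almost all of the gain from noise. It also says that any mean slope gives up a definite part of that gain. On a region made of many small cubes, the profile likelihood therefore contains a Dirichlet-energy penalty whose weight grows with the sample size.

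\section{Discussion}\label{sec-discussion}

A prior on the optimum alone does not free a method from the complexity of the nuisance. In Lipschitz bandits, that complexity returns as a limit on resolution, and for $d\ge3$ it can be relaxed only by inflating the likelihood polynomially.

Three questions are not settled here. First, our hard instances depend on $T$, as is usual in worst-case bounds, and their noise level depends on the location. They satisfy the sub-Gaussian assumption of \cite{Wang25}, but we do not prove the failure for noise that is exactly $N(0,\sigma^2)$ everywhere. Second, the upper bound needs a polylogarithmic working variance, so the critical case $d=2$ with constant $\sigma$ is not covered. Third, it would be useful to know which other shape constraints give rise to rigidity.

\appendix

\section{Preparations}

For $E\subseteq\X$ and $u:\X\to\mathbb R$, define
\[
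n_t(E)=\sum_{i\le t}\one\{x_i\in E\},\quad
\Lambda_t(E)=\sum_{j<t}Q_j(E),\quad
\|u\|_t^2=\sum_{i\le t}u(x_i)^2,\quad
\langle\xi,u\rangle_t=\sum_{i\le t}\xi_iu(x_i).
\]
We often use that $\Theta$ is closed under maxima, minima and convex combinations. Since each $Q_t$ has a density, boundaries of cubes can be ignored.

\begin{lemma}\label{lem-event}
Let $\sigma\ge1$ and let the noise be $\vs$-sub-Gaussian with $\vs\le1$. Fix a family of at most $T^{3d}$ Borel sets that includes all dyadic cubes of side at least $T^{-2}/2$. There is $K=K(d)$ such that, with probability at least $1-1/(2T)$, the following hold for every $t\le T$ and every $E$ in the family:
\begin{enumerate}
\item[(a)] $|\xi_t|\le K\vs\sqrt L$ and $|\langle\xi,\one_E\rangle_t|\le K\vs\sqrt{n_t(E)L}$;
\item[(b)] $n_t(E)\le2\Lambda_t(E)+KL$ and $\Lambda_t(E)\le2n_t(E)+KL$;
\item[(c)] if $t<T$, then $Q_t(V_t>K\sigma^2L)\le T^{-3}$ and $V_t(x_{t+1})\le K\sigma^2L$.
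\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $\xi_t$ is a sub-Gaussian tail bound. For the rest of (a), apply Ville's inequality to the supermartingale $\exp\{\lambda\langle\xi,\one_E\rangle_t-\lambda^2\vs^2n_t(E)/2\}$, with one pair $\pm\lambda$ for each possible value of $n_t(E)$. For (b), use $\exp\{\lambda n_t(E)-(e^\lambda-1)\Lambda_t(E)\}$ with $\lambda=\pm1$. Then take a union bound.

For (c), let $\hat h$ minimize $\ell_t$ over $\Theta$ and attain its maximum at $\hat x$. If $\|x-\hat x\|\le T^{-2}$, then $\min\{\hat h,\hat h(x)\}$ lies in $\Theta_x$ and is within $T^{-2}$ of $\hat h$. Since $\ell_t(\hat h)\le\ell_t(f)\lesssim TL$ by (a), we get $V_t(x)\le1$. Hence $\int e^{-V_t/\sigma^2}\gtrsim T^{-2d}$. This gives the first claim for large $K$, and a union bound over $t$ gives the second.
\end{proof}

The same truncation shows that $V_t$ is continuous.

\section{Proofs of Section \ref{sec-refined}}

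\subsection{Proof of Theorem \ref{thm-upper}}\label{app-upper}

Apply Lemma \ref{lem-event} with $\vs=1$. Include in the family the sets $I\cap\{\Delta\ge s/2\}$, for its dyadic cubes $I$ and all dyadic $s\ge\varepsilon$. We work on the resulting event. Its complement contributes $O(1)$ to the expected regret.

\subsubsection{Two deterministic estimates}

\begin{lemma}\label{lem-noise}
Let $I$ be a dyadic cube of side $s\ge\varepsilon$, let $u\ge0$ be $2$-Lipschitz, and let $n=n_t(I\cap\{u>0\})$. Then
\[
|\langle\xi,u\one_I\rangle_t|\le\tfrac14\|u\one_I\|_t^2+L^{-3}s^2n+O(\sigma^2/L^2).
\]
\end{lemma}

\begin{proof}
Assume $n\ge1$. For dyadic $r\le s$, let $u_r$ equal the infimum of $u$ on each subcube of $I$ of side $r$. By Lemma \ref{lem-event}(a), the constant $u_s$ contributes at most
\[
u_sK\sqrt{n_t(I)L}\le\tfrac14\|u\one_I\|_t^2+K^2L .
\]
The increment $u_{r/2}-u_r$ is $O(r)$, and is nonzero only on subcubes contained in $\{u>0\}$. At most $\min\{n,(2s/r)^d\}$ of those subcubes contain observations. By Cauchy--Schwarz, the increment contributes at most
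\[
Cr\sqrt{Ln\min\{n,(2s/r)^d\}}\lesssim s\sqrt L\,(n^{1/2}+n^{1-1/d}).
\]
After $O(L)$ scales we reach $r\le T^{-2}$, and the remainder contributes $O(s\sqrt L)$. Finally, Young's inequality gives
\[
CL^{3/2}s(n^{1/2}+n^{1-1/d})\le L^{-3}s^2n+O\big(L^{6d}s^{-(d-2)_+}\big).
\]
The last term and $K^2L$ are both $O(\sigma^2/L^2)$ by hypothesis.
\end{proof}

\begin{lemma}[Moving a fit toward the truth]\label{lem-barrier}
Let $h\in\Theta$. Suppose that $\phi_\theta=\phi_0+\theta\rho$ belongs to $\Theta$ for all $\theta\in[0,1]$, where $0\le\rho\lesssim1$ and $\phi_0+2\rho\le f$. Let $\{\phi_1>h\}$ be covered by $O(L)$ disjoint dyadic cubes $I$ of sides $s_I\ge\varepsilon$, and put
\[
b=\sum_Is_I^2\,n_t\big(I\cap\{\rho<s_I/30\}\big).
\]
Then, for some $\theta\in[0,1]$,
\[
\ell_t(\max\{h,\phi_\theta\})\le\ell_t(h)-\tfrac14\|(\phi_0-h)_+\|_t^2+L^{-3}b+O(\sigma^2/L).
\]
The same holds for barriers from above, by changing the signs of $h$, $f$ and $\xi$.
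\end{lemma}

\begin{proof}
Let $u_\theta=(\phi_\theta-h)_+$ and $Z(\theta)=\sum_{i\le t}\rho(x_i)^2\one\{u_\theta(x_i)>0\}$. We have
\[
\ell_t(h+u_\theta)-\ell_t(h)
=-\sum_{i\le t}u_\theta(x_i)(f-\phi_\theta)(x_i)-\tfrac12\|u_\theta\|_t^2-\langle\xi,u_\theta\rangle_t .
\]
Since $f-\phi_\theta\ge\rho$, the sum is at least $\int_0^\theta Z$. Applying Lemma \ref{lem-noise} on each cube bounds the right-hand side by
\[
-\int_0^\theta Z+900L^{-3}Z(\theta)-\tfrac14\|u_0\|_t^2+L^{-3}b+O(\sigma^2/L).
\]
Some $\theta$ satisfies $900L^{-3}Z(\theta)\le F(\theta):=1/L+\int_0^\theta Z$. Otherwise $F'\ge L^3F/900$ almost everywhere, so $F(1)\ge e^{L^3/900}/L$. This contradicts $Z\lesssim T$.
\end{proof}

\subsubsection{Counting suboptimal decisions}

We prove by induction on $t$ that every dyadic cube $I$ of side $s\ge\varepsilon$ satisfies
\begin{equation}\label{eq-count}
n_t(I\cap\{\Delta\ge s/2\})\le\sigma^2L^{3/2}/s^2 .
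\end{equation}
The inductive step will give the stronger bound $O(\sigma^2L/s^2)$.

Assume \eqref{eq-count} at time $t<T$, and fix $I$ and a time $j\le t$. Split $I$ into $O(1)$ equal dyadic cubes of diameter at most $s/32$, and let $I'$ be one of them. Let $I^*$ be a dyadic cube of the same size that contains a maximizer $x^*$ of $f$. Take $x\in E:=I'\cap\{\Delta\ge s/2\}$, and let $h=h_x$ be the fit at time $j$.

\paragraph{Case 1: $h(x)>f^*-s/4$.}
Use the barriers from above
\[
\phi_\theta(y)=h(x)-(1+\theta)s/12+\|y-x\|,\qquad \rho=s/12 .
\]
We have $\phi_0-2\rho\ge f$ because $h(x)-s/4\ge f(x)$. Since $h\le h(x)$, the set $\{h>\phi_1\}$ lies within distance $s/6$ of $x$. It is covered by $O(1)$ cubes of side $s$, for which $b=0$. Also $h-\phi_0\ge s/48$ on $I'$. Lemma \ref{lem-barrier} yields
\begin{equation}\label{eq-over}
V_j(x)\ge cs^2n_j(I')-\sigma^2 .
\end{equation}

\paragraph{Case 2: $h(x)\le f^*-s/4$.}
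For $x'\in I^*$, set
\[
\phi_0(y)=f^*-s/8-\|y-x'\|,\qquad 2\rho=\min\{f,f(x')\}-\phi_0 .
\]
Each $\phi_\theta$ is a convex combination of two members of $\Theta_{x'}$, and $\phi_\theta(x')\ge\max h$. Hence $\max\{h,\phi_\theta\}\in\Theta_{x'}$. Moreover, $\rho\ge3s/64$ everywhere, and $\phi_0-h\ge3s/32$ on $I^*$.

Starting from $\X$, repeatedly split every cube whose side exceeds both $s$ and its distance to $x^*$. This partitions $\X$ into $O(L)$ cubes. Those of side $s$ contribute nothing to $b$. A cube of side $s'>s$ is at distance at least $s'$ from $x^*$. At its points with $\Delta<s'/2$, we have
\[
2\rho\ge-s'/2+s/8+s'-s/32\ge s'/2 .
\]
Only its points with $\Delta\ge s'/2$ can therefore contribute to $b$. By \eqref{eq-count}, $b\lesssim\sigma^2L^{5/2}$. Lemma \ref{lem-barrier} yields
\begin{equation}\label{eq-under}
V_j(x')\le V_j(x)-cs^2n_j(I^*)+\sigma^2\qquad\text{for all }x'\in I^* .
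\end{equation}

\subsubsection{Final steps}

Let $n^*=C\sigma^2L/s^2$ with $C$ large. Suppose that $n_j(I')\ge n^*$, and that $x\in E$ has $V_j(x)\le K\sigma^2L$. Then \eqref{eq-over} excludes Case 1. By \eqref{eq-under} and $V_j\ge0$, we have $n_j(I^*)<n^*$. Also, the density of $Q_j$ at $x$ is at most $e$ times its infimum on $I^*$. Consequently, for every $j\le t$,
\[
Q_j(E)\le T^{-3}+Q_j(I')\one\{n_j(I')<n^*\}+eQ_j(I^*)\one\{n_j(I^*)<n^*\}.
\]
Sum over $j\le t$. By Lemma \ref{lem-event}(b), each of the last two terms sums to $O(n^*)$, and hence $n_{t+1}(E)\lesssim n^*$. Summing over $I'$ completes the induction.

Every $x$ with $\Delta(x)\ge\varepsilon$ satisfies $s/2\le\Delta(x)\le\sqrt d\,s$ for some dyadic $s\in[\varepsilon,1]$. The decisions at scale $s$ incur regret $O(\mathsf N_f(s)\sigma^2L/s)$. The remaining decisions incur at most $T\varepsilon$. \qed

\subsection{Proof of Lemma \ref{lem-rigid}}\label{app-rigid}

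We may assume that $m$ is large. Changing one pair $(U_i,\zeta_i)$ changes both the supremum and $W_m$ by $O(1)$. By the bounded differences inequality, it suffices to bound the expectation of their difference by $Cm^{1-1/d-\alpha}$. Put $r=m^{-2\alpha}$, and note that $2\alpha<1/d$.

\paragraph{A matching problem on the torus.}
Let $R$ be the maximum of $G_m(g)$ over functions with $|g|\le r$ that are $1$-Lipschitz on $\mathbb R^d/\mathbb Z^d$. Dyadic approximation down to a scale $2^{-J}\asymp m^{-1/d}$ gives
\[
\E R\lesssim m2^{-J}+\sum_{j\le J}2^{-j}\sqrt{m2^{jd}}\lesssim m^{1-1/d}.
\]
Truncate the torus metric at $2r$, and add a point at distance $r$ from all others. Kantorovich duality and the integrality of the assignment problem show that
\[
R=\min\Big\{\sum_{\text{pairs}}\|v\|+r\cdot\#\{\text{unmatched points}\}\Big\}.
\]
The minimum is over partial matchings of positive with negative points. The vector $v$ is the shortest displacement from the negative point of a pair to its positive point. In an optimal matching, $\|v\|\le2r$. Since $\E R/r=o(m)$, the expected number $\bar n$ of pairs is at least $m/4$.

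We select optimizers symmetrically. To do so, apply an independent uniform translation and a fair reflection $x\mapsto\pm x$, solve by a fixed measurable rule, and map back. The displacements are then symmetric in law. Given the signs, the matching and the displacements, each individual point is uniform.

\paragraph{Imposing zero boundary values.}
Let $g$ attain $R$, and let $\chi=\min\{1,\dist(\cdot,\partial\X)/\sqrt r\}$. The function $\chi g/(1+\sqrt r)$ is admissible for $W_m$. By translation invariance, $\E G_m(\chi g)=(\int\chi)\,\E R$. Therefore
\begin{equation}\label{eq-dirichlet}
\E W_m\ge\E R-C\sqrt r\,m^{1-1/d}.
\end{equation}

\paragraph{The cost of a slope.}
Fix $\phi\in\Theta$ with $\phi(0)=0$. Write $p=p(\phi)$ and
\[
Y_\phi=\sup\{G_m(h):h\in\Theta,\ \|h-\phi\|_\infty\le r\}.
\]
Take $\eta\in\mathbb R^d$ with $\|\eta\|\le m^{-1/d}$. Translate every positive point by $\eta$ on the torus. This preserves the law of the configuration. We use the optimal matching of the translated configuration to bound $Y_\phi$ for the original one.

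In the original configuration, a pair consists of a negative point $y$ and a positive point $y+q$ modulo $\mathbb Z^d$. Here $q=v-\eta$ and $\|q\|\le3r$. Let $u=h-\phi$. An unmatched point contributes at most $r$ to $G_m(u)$. A pair contributes at most
\[
\|q\|-[\phi(y+q)-\phi(y)]
\]
if $y+q\in\X$, and at most $2r$ otherwise. Given $q$, the point $y$ is uniform. The second case then has probability $O(\|q\|)$, and
\[
\int_{\X\cap(\X-q)}[\phi(y+q)-\phi(y)]\,\mathrm dy=p\cdot q+O(\|q\|^2).
\]
Since $\E G_m(\phi)=0$, we obtain
\begin{equation}\label{eq-dual}
\E Y_\phi\le\E\Big[\sum_{\text{pairs}}\big(\|q\|-p\cdot q+Cr\|q\|\big)+r\cdot\#\{\text{unmatched points}\}\Big].
\end{equation}

Clearly $\E\sum\|q\|\lesssim m^{1-1/d}$. By reflection symmetry, $\E\sum p\cdot q=-\bar n\,p\cdot\eta$. The same symmetry lets us replace $\|q\|$ in expectation by
\[
\frac{\|v-\eta\|+\|v+\eta\|}{2}\le\sqrt{\|v\|^2+\|\eta\|^2}\le\|v\|+\frac{\|\eta\|^2}{2\|v\|}.
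\]
The nearest neighbor of a given point is within distance $s$ with probability $O(ms^d)$. The reciprocal of this distance therefore has mean $O(m^{1/d})$, so $\E\sum1/\|v\|\lesssim m^{1+1/d}$. Substituting into \eqref{eq-dual} gives
\[
\E Y_\phi\le\E R+\bar n\,p\cdot\eta+C\|\eta\|^2m^{1+1/d}+Crm^{1-1/d}.
\]
Choosing $\eta=-c\,m^{-1/d}p$ with $c$ small, we conclude that
\begin{equation}\label{eq-tilt}
\E Y_\phi\le\E R-\kappa m^{1-1/d}\|p(\phi)\|^2+Crm^{1-1/d}.
\end{equation}

\paragraph{Uniformity over $h$.}
The class $\{h\in\Theta:h(0)=0\}$ has an $r$-net in the supremum norm of size $\exp(Cr^{-d})$ \cite{KT59}. If $\|h-\phi\|_\infty\le r$, then $\|p(h)-p(\phi)\|\lesssim r$, because each coordinate of $p$ is a difference of two face averages. Each $Y_\phi-\E Y_\phi$ is sub-Gaussian with variance proxy $O(m)$. By \eqref{eq-tilt}, the supremum in the lemma has expectation at most
\[
\E R+Crm^{1-1/d}+C\sqrt{mr^{-d}} .
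\]
Combine this with \eqref{eq-dirichlet}, and note that $\sqrt{mr^{-d}}=\sqrt r\,m^{1-1/d}=m^{1-1/d-\alpha}$. \qed

\subsection{Proof of Theorem \ref{thm-trap}}\label{app-trap}

Lemma \ref{lem-rigid} requires a nearly uniform design. Conversely, rigidity keeps the posterior nearly uniform on $\Pi$. We establish both properties by a joint induction.

\subsubsection{Preparations}

\paragraph{Parameters.}
Let
\[
N=\sigma^2/w^2,\qquad P=L^{2d(d+5)+2},\qquad \vs=P\sigma^{2/d}w^{1-2/d}.
\]
Choose a power of two $k$ such that $m=N/k^d$ lies between $(PL^5)^{1/\alpha}$ and $2^d(PL^5)^{1/\alpha}$. Set
\[
\delta=w/k,\qquad \bar m=L^3m,\qquad H=PL^3m^{1/d}.
\]
Then
\begin{equation}\label{eq-scales}
\vs\delta k^dm^{1-1/d}=\sigma^2P,\qquad \vs\delta k^d\bar m=\sigma^2H .
\end{equation}
The quantities $P$, $\bar m$ and $H$ are bounded by powers of $L$ that do not depend on $A_0$. On the other hand, $L^{2A_0}\le N\le Tw^d$ and $\vs\le PL^{-A_0/3}$. For $A_0$ large enough, $k$ therefore exists and
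\begin{equation}\label{eq-hier}
\vs\le L^{-3},\qquad w\le L^{-3},\qquad k\ge(LH\bar m)^2 .
\end{equation}
Finally, let $t_0=\lceil c_0Nw^{-d}\rceil$, where $c_0>0$ is a small constant chosen below.

Call the $k^d$ dyadic subcubes of $\Pi$ of side $\delta$ \emph{cells}. Partition $\{x^{(1)}\le1/4\}\setminus\Pi$ into equal dyadic cubes of side $\asymp w$ and diameter at most $\gamma/4$, and call them \emph{patches}. Note that $f=0$ on all patches and on $\Pi\setminus B$.

\paragraph{Coupling.}
Give each cell an independent sequence of i.i.d.\ uniform points and signs. In each round, first decide which cell, if any, contains the decision. On the $j$-th visit to a cell, let $\pi$ be the conditional density of the posterior on that cell, relative to the uniform law. Use the $j$-th point $U$ of the sequence with probability $\min\{1,\pi(U)\}$. Otherwise, draw from the density proportional to $(\pi-1)_+$, and call this a \emph{mismatch}. In both cases, use the $j$-th sign for the noise. This construction gives the correct law.

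If $V_t$ oscillates by at most $\sigma^2/\bar m$ on the cell, a mismatch has conditional probability at most $1/\bar m$. With probability at least $1-1/T$, all of the following therefore hold:
\begin{itemize}
\item Lemma \ref{lem-event} holds, with $B$ and $D$ included in the family.
\item Lemma \ref{lem-rigid} holds with $z=CL$ for every prefix of length at most $\bar m$ of every cell's sequence, after rescaling.
\item Among the first $\bar m$ visits to each cell, there are $O(L)$ mismatches in rounds that satisfy the oscillation bound.
\end{itemize}
The last item uses the supermartingale from Lemma \ref{lem-event}(b). The rest of the proof is deterministic.

\paragraph{The induction.}
Consider the following statements.
\begin{itemize}
\item[$(\mathrm C_t)$] $n_t(\Pi)\le L^2N$, and $n_t(I)\le L^3N$ for every patch $I$.
\item[$(\mathrm U_t)$]
\begin{enumerate}
\item[(i)] $\osc_IV_t\le\sigma^2/\bar m$ for every cell $I$.
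\item[(ii)] If $t<t_0$, then $V_t\le\sigma^2$ on $\X$.
\item[(iii)] Either $\osc_\Pi V_t\le\sigma^2$, or $V_t>K\sigma^2L$ throughout $\Pi$.
\end{enumerate}
\end{itemize}
Statement $(\mathrm C_0)$ is trivial. Fix $t<T$, and assume $(\mathrm C_t)$ and $(\mathrm U_j)$ for all $j<t$. We will prove $(\mathrm U_t)$ and $(\mathrm C_{t+1})$.

For $E\subseteq\Pi$, part (iii) and Lemma \ref{lem-event}(c) give $\Lambda_t(E)\le e\Lambda_t(\Pi)|E|/|\Pi|+1$. For sets in the family, it follows that
\[
n_t(E)\le11\,n_t(\Pi)|E|/|\Pi|+O(L).
\]
In particular,
\begin{equation}\label{eq-even}
n_t(I)\le\bar m\ \text{ for every cell }I,\qquad n_t(B)\le10^{-5}n_t(\Pi)+O(L).
\end{equation}
By (ii), the density of $Q_j$ lies in $[1/e,e]$ for $j<\min\{t,t_0\}$. Hence
\begin{equation}\label{eq-base}
n_t(I)\gtrsim m\ \text{ for every cell }I,\qquad n_t(D)\gtrsim t_0,\qquad\text{if }t\ge t_0 .
\end{equation}

\subsubsection{The effective loss}

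Up to an additive constant, $\ell_t(h)$ equals
\[
J(h)=\tfrac12\|h-f\|_t^2-\langle\xi,h\rangle_t .
\]
Let $g$ maximize $\langle\xi,g\rangle_t$ among the members of $\Theta$ that vanish outside $\Pi$ and on all cell boundaries. Write $W=\langle\xi,g\rangle_t$ and $S=\langle\xi,\one_\Pi\rangle_t$. Then $|g|\le\delta/2$ and $0\le W\le\sigma^2H$. Define the energy
\[
\mathcal E(h)=k^{-d}\sum_{\text{cells }I}\Big\|\delta^{-d}\int_I\nabla h\Big\|^2 .
\]
We claim that for every $h\in\Theta$ and $z\in\Pi$,
\begin{equation}\label{eq-key}
\langle\xi,h\rangle_t\le h(z)S+W-c\sigma^2P\,\mathcal E(h)\one\{t\ge t_0\}+O(\sigma^2/L).
\end{equation}

Let $z_I$ be the lower corner of $I$. On each cell, apply Lemma \ref{lem-rigid} to the function $[h(z_I+\delta\,\cdot)-h(z_I)]/\delta$. Each mismatch changes the resulting inequality by $O(1)$. Multiply by $\vs\delta$ and sum over cells. By \eqref{eq-scales} and \eqref{eq-base}, this produces $W$ and the energy term, with an error of order
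\[
\vs\delta k^d\sqrt L\,\bar m^{1-1/d-\alpha}\lesssim\sigma^2PL^{7/2}m^{-\alpha}\le\sigma^2/L .
\]
It remains to bound $\sum_I[h(z_I)-h(z)]\langle\xi,\one_I\rangle_t$. Telescope along the corners of the dyadic ancestors of each cell. Lemma \ref{lem-event}(a) and Cauchy--Schwarz bound the sum by a constant times
\[
\sum_{s\in[\delta,w]\text{ dyadic}}s\,\vs\sqrt{L\,n_t(\Pi)(w/s)^d}\lesssim\vs\delta k^d\sqrt{L\bar m},
\]
where we used $d\ge3$. This is dominated by the previous error, and \eqref{eq-key} follows.

Next we remove the term $h(z)S$. We have
\[
|S|\le K\vs\sqrt{n_t(\Pi)L},\qquad
\sqrt{n_t(\Pi)}\,|h(z)|\le\|h-f\|_t+Cw\sqrt{n_t(\Pi)},\qquad
w\sqrt{n_t(\Pi)}\le\sigma L .
\]
By \eqref{eq-hier}, these give $w|S|\lesssim\sigma^2/L$ and $|h(z)S|\le\frac14\|h-f\|_t^2+O(\sigma^2/L)$. Thus
\begin{equation}\label{eq-low}
J(h)\ge\tfrac14\|h-f\|_t^2-W+c\sigma^2P\,\mathcal E(h)\one\{t\ge t_0\}-O(\sigma^2/L).
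\end{equation}

The function $f_0+g\in\Theta$ ignores the peak and fits the noise. It satisfies
\[
J(f_0+g)\le4\gamma^2n_t(B)+\delta^2n_t(\Pi)-W,
\]
and $\delta^2n_t(\Pi)\le\sigma^2/L$. Comparing with \eqref{eq-low}, we obtain for every $x\in\X$ that
\begin{equation}\label{eq-master}
\tfrac14\|h_x-f\|_t^2+c\sigma^2P\,\mathcal E(h_x)\one\{t\ge t_0\}
\le V_t(x)+4\gamma^2n_t(B)+O(\sigma^2/L).
\end{equation}

\subsubsection{Uniformity within cells}

Let $x$ and $x'$ belong to the same cell. Define $\psi=\max\{f_0,\,2\gamma-\|\cdot-x'\|\}\in\Theta_{x'}$. The function $\psi-f$ is $O(w)$ and is supported on $\Pi$ and $O(1)$ patches. Hence $\|\psi-f\|_t^2\lesssim\sigma^2L^3$. Applying \eqref{eq-key} to $-\psi$ and using \eqref{eq-low}, we get
\[
J(\psi)-\min_\Theta J\lesssim\sigma^2H .
\]
Since $x'\in\Pi$ was arbitrary, $V_t\lesssim\sigma^2H$ on $\Pi$. By \eqref{eq-master}, $\|h_x-f\|_t\lesssim\sigma\sqrt H$.

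Let $\theta=k^{-1/2}$ and $h=(1-\theta)h_x+\theta\psi$. Convexity gives $J(h)\le J(h_x)+C\theta\sigma^2H$ and $\|h-f\|_t\lesssim\sigma\sqrt H$. Moreover,
\[
h(y)-h(x')\le\sqrt d\,\delta-\theta\min\{\gamma,\|y-x'\|\}.
\]
So $u=(h-h(x'))_+$ is at most $\sqrt d\,\delta$, and vanishes beyond distance $\delta\sqrt{dk}<\gamma$ from $x'$. Its support meets $O(k^{d/2})$ cells and $O(1)$ patches. Therefore
\[
\|u\|_t\lesssim\sigma\sqrt H/k,\qquad
|\langle\xi,u\rangle_t|\lesssim\vs\delta k^{d/2}\bar m=\sigma^2Hk^{-d/2}.
\]
Since $h-u\in\Theta_{x'}$, we conclude that $V_t(x')-V_t(x)\lesssim\sigma^2Hk^{-1/2}$. By \eqref{eq-hier}, this proves $(\mathrm U_t)$(i).

\subsubsection{The early rounds}

We first record a way to add the fitted noise to a function while keeping its maximizer. Suppose that $u\in\Theta_x$ equals $u(x)$ throughout $\Pi$. Then $u+g\in\Theta$, and we define
\[
u^x=\max\{u+g,\ u(x)+\delta-\|\cdot-x\|\}.
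\]
On $\Pi$, this differs from $u+g$ by $O(\delta)$, and only within distance $3\delta/2$ of $x$. Since $\vs\delta\bar m=\sigma^2Hk^{-d}\le\sigma^2/L$, we have
\begin{equation}\label{eq-surgery}
u^x\in\Theta_x,\qquad |u^x-u|\le\delta,\qquad
\langle\xi,u^x\rangle_t\ge u(x)S+W-O(\sigma^2/L).
\end{equation}

Now let $t<t_0$. Every dyadic cube of side $w$ contains $O(c_0N+L)$ observations. For $x\in\X$, take
\[
u=\max\{f_0,\ 2\gamma-\dist(\cdot,\Pi\cup\{x\})\}.
\]
The function $u^x-f$ is $O(w)$ and is supported on $O(1)$ such cubes. By \eqref{eq-low} and \eqref{eq-surgery},
\[
V_t(x)\le J(u^x)-\min_\Theta J\le Cc_0\sigma^2+O(\sigma^2/L),
\]
where $C$ does not depend on $c_0$. For small $c_0$, this proves (ii), and hence (iii). The densities of $Q_0,\dots,Q_t$ are now all at most $e$, so Lemma \ref{lem-event}(b) gives $(\mathrm C_{t+1})$.

\subsubsection{The later rounds}

Let $t\ge t_0$, and consider any $x$ with $V_t(x)\le K\sigma^2L$. Write $h=h_x$ and $v=h(x)$. By \eqref{eq-master},
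\begin{equation}\label{eq-plausible}
\|h-f\|_t^2\lesssim\sigma^2L^2,\qquad \mathcal E(h)\lesssim L^{-2d(d+5)}.
\end{equation}
We must have $v\ge\gamma/2$. Otherwise, by \eqref{eq-base}, the observations in $D$ alone would give $\|h-f\|_t^2\gtrsim t_0\gamma^2\gtrsim\sigma^2L^9$.

\paragraph{The fit is flat on $\Pi$.}
Let $j\asymp L^{d+5}$ be a power of two, so that $j\le k$. Divide $\Pi$ into $j^d$ equal blocks. Consider a row of consecutive blocks parallel to the $i$-th axis. The averages of $h$ over its two end faces differ by
\[
(j/w)^{d-1}\Big|\int_{\text{row}}\partial_ih\Big|\le wj^{d-1}\sqrt{\mathcal E(h)},
\]
because the row is a union of cells. Any two blocks are joined by at most $d$ rows, and $h$ oscillates by $O(w/j)$ on each block. Hence \eqref{eq-plausible} gives
\begin{equation}\label{eq-flat}
\beta:=\osc_\Pi h\lesssim wL^{-(d+5)}.
\end{equation}

\paragraph{Proof of $(\mathrm U_t)$(iii).}
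Let $x$ minimize $V_t$ on $\Pi$. We may assume $V_t(x)\le K\sigma^2L$. Since $n_t(\Pi)\gtrsim N$, the first bound in \eqref{eq-plausible} implies $v\lesssim wL$. Put
\[
u=\max\{h,\ v-\dist(\cdot,\Pi)\}.
\]
Then $h\le u\le h+\beta$, and $u$ equals its maximum $v$ throughout $\Pi$. For any $x'\in\Pi$, \eqref{eq-key} and \eqref{eq-surgery} give
\[
\langle\xi,u^{x'}\rangle_t\ge\langle\xi,h\rangle_t-O(\sigma^2/L).
\]
We now compare the squared errors. Beyond distance $v+\delta$ from $\Pi$, we have $h\le u^{x'}\le\max\{h,0\}$. Since $f\ge0$, the error does not increase there. Within that distance there are $O(L^{d+3}N)$ observations. At each of them, $|h-f|\lesssim wL$ and $|u^{x'}-h|\le\beta+\delta$. The total increase is at most
\[
CL^{d+4}Nw(\beta+\delta)\lesssim\sigma^2/L .
\]
Thus $V_t(x')\le V_t(x)+O(\sigma^2/L)$, which proves (iii).

\paragraph{Proof of $(\mathrm C_{t+1})$.}
By Lemma \ref{lem-event}(c), the bounds \eqref{eq-plausible}, \eqref{eq-flat} and $v\ge\gamma/2$ apply to $x=x_{t+1}$.

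If $x$ lies in a patch $I$, then $h\ge\gamma/4$ on $I$. By \eqref{eq-plausible}, $n_t(I)\lesssim L^2N$.

If $x\in\Pi$, then \eqref{eq-flat} gives $h\ge\gamma/4$ on all of $\Pi$. By \eqref{eq-master},
\[
\frac{\gamma^2}{64}\big[n_t(\Pi)-n_t(B)\big]\le4\gamma^2n_t(B)+O(\sigma^2L).
\]
Together with \eqref{eq-even}, this gives $n_t(\Pi)\lesssim LN$.

In both cases, one more observation leaves the count below its limit in $(\mathrm C_{t+1})$. All other counts are unchanged.

\subsubsection{Final steps}

The induction gives $n_T(\Pi)\le L^2N\le TL^2w^d\le T/2$. Each decision outside $\Pi$ costs at least $\gamma$, so $\mathcal R(T)\ge wT/2000$. \qed

\section{Proof of Theorem \ref{thm-main}}\label{app-main}

\paragraph{Upper bound.}
Since $\mathsf N_f(s)\le s^{-d}$, Theorem \ref{thm-upper} gives
\[
\E\mathcal R(T)\lesssim T\varepsilon+\sigma^2L\varepsilon^{-d-1}.
\]
For $d\le2$, take $\varepsilon=(\sigma^2L/T)^{1/(d+2)}$. For $d\ge3$, take the larger of this value and $(L^{6d+2}/\sigma^2)^{1/(d-2)}$. If the chosen value exceeds one, use $\mathcal R(T)\le\sqrt d\,T$ instead.

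\paragraph{Lower bound from exploration.}
Let $w=c_1(\sigma^2/T)^{1/(d+2)}$ with $c_1$ small, and consider the noiseless instance $f(x)=wx^{(1)}$. We show by induction that $V_t\le\sigma^2$ for all $t<T$, on the event of Lemma \ref{lem-event}.

If this holds before time $t$, all earlier densities are at most $e$. Every ball of radius $w$ then contains $O(Tw^d+L)$ observations. The function $\max\{f,\,w-\|\cdot-x\|\}$ belongs to $\Theta_x$. It differs from $f$ by at most $w$, and only on the ball of radius $w$ around $x$. Hence
\[
V_t(x)\le C(Tw^{d+2}+w^2L)\le\sigma^2 .
\]
It follows that every density is at least $1/e$. By Lemma \ref{lem-event}(b), a constant fraction of the decisions have $x^{(1)}\le1/2$. Therefore
\begin{equation}\label{eq-explore}
\mathfrak R_d(T,\sigma)\gtrsim T(\sigma^2/T)^{1/(d+2)}.
\end{equation}

\paragraph{Lower bound from profiling.}
Let $d\ge3$ and $w_*=\sigma^{-2/(d-2)}L^{-A_0}$. If $w_*\ge2(\sigma^2/T)^{1/(d+2)}$, apply Theorem \ref{thm-trap} with a dyadic $w\in(w_*/2,w_*]$. Otherwise, use \eqref{eq-explore}. In both cases $\mathfrak R_d(T,\sigma)\gtrsim Tw_*$, which completes the proof. \qed

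\end{document}
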